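\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\def\Dir{\mathcal{E}}
\def\Var{\operatorname{Var}}
\def\d{{\rm d}}
\def\tmin{t^{\rm min}}
\def\tmax{t^{\rm max}}
\def\tobs{t^{\rm obs}}
\def\qmax{Q^{\rm max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{th: main}}
\newproof{proofpg}{Proof of Theorem \ref{th: pg}}

\begin{document}
\begin{frontmatter}

\title{Optimality of Rao and Teh's algorithm among simulation-based samplers
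for Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithm of \citet{RT} and particle MCMC are two standard tools for
sampling a hidden Markov jump process. We show that they can be ordered. If the
uniformization rate is at least $N$ times the largest intensity of leaving a
state, then Rao and Teh's algorithm has asymptotic variance no larger than
particle Gibbs with $N$ particles drawn from the prior dynamics, for every
model, data set and function. More generally, it is optimal up to a factor of
two among all exact samplers, reversible or not, which access the holding times
through a simulator and use no more total intensity. Both constants are sharp.
The reason is that every such sampler implicitly updates the skeleton on a
Poisson grid. We derive this from the completeness of the grid as a statistic
for the speed of the process.
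\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov jump processes (MJP) describe reaction networks, queues, diseases and
many other systems which change state at random moments. Usually one sees only
a few noisy measurements of such a system, and its trajectory has to be sampled
from a posterior distribution.

Two families of MCMC methods do this without discretizing time and without
matrix exponentials. The algorithm of \citet{RT} adds virtual jumps to the
current trajectory and redraws the states on the resulting grid. Particle MCMC
\citep{ADH,GW} simulates several copies of the process and selects among them.
Each family has its own theory. \citet{MNa,MNc} proved that the first is
geometrically ergodic, while \citet{CS}, \citet{LDM} and \citet{ALV} proved
that particle Gibbs is uniformly ergodic. These results do not say which method
is better. \citet[Section 3.3]{RT} discuss the matter informally, and
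\citet{MNb} compare the algorithm numerically with a hybrid of the two
approaches. We know of no inequality between Rao and Teh's algorithm and a
particle method which does not itself use virtual jumps.

We ask how many particles a given uniformization rate $\lambda$ is worth. The
question is suggested by the small set argument of \citet{MNa}, where a part of
the virtual jumps carries a whole new trajectory, much as a particle would. Let
$\qmax$ be the largest intensity of leaving a state. The answer is
$\lambda/\qmax$: Rao and Teh's algorithm dominates particle Gibbs with that
many particles, and in general not with more (Theorem~\ref{th: pg}). Moreover,
no other use of the same simulation effort can gain more than a factor of two
(Theorem~\ref{th: main}). This holds separately for every model, data set and
function, over a class of samplers which formalizes the ``plug-and-play''
property of \citet{BHIK}. It rests on a complete description of that class
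(Proposition~\ref{pr: structure}).

Several of our tools are classical. The completeness argument is modelled on
\citet{LS}, and the treatment of two-stage Gibbs samplers by conditional
expectations follows \citet{LWK}. For a reversible chain which is \emph{given}
as a Metropolis-within-Gibbs version of a Gibbs sampler, comparisons of
Dirichlet forms are known \citep{ALV,QJW}. We remove reversibility by a sector
inequality of the kind used in \citet{KLO}. The new step is to show that
samplers designed without any grid must nevertheless have this form.

Sections~\ref{sec:hidden} and~\ref{sec:rao} describe the model and Rao and
Teh's algorithm, and Section~\ref{sec:sim} introduces its competitors. The two
theorems are stated and proved in Section~\ref{sec:main} and extended in
Section~\ref{sec:ext}.

\section{Hidden Markov jump processes}\label{sec:hidden}

Let $X$ be a right continuous MJP on $[\tmin,\tmax]$ with a finite state space
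$\S$, initial distribution $\nu$ and intensities $Q(s,s')$, $s\ne s'$. Put
$Q(s)=\sum_{s'\neq s}Q(s,s')$, $\qmax=\max_sQ(s)$ and $\tau=\tmax-\tmin$. We
assume $\qmax>0$, but not irreducibility. The set of jump times of $X$ is
$J(X)$. Integrals without limits are over $[\tmin,\tmax]$.

The evidence $Y$ is fixed and has likelihood
\begin{equation*}
 L(Y|X)=\prod_{j=1}^k L_j(Y_j|X(\tobs_j)),
\end{equation*}
whose prior expectation $Z$ is positive. The target is the posterior
distribution $\Pi$ of $X$.

We shall also run the process on a slightly distorted clock. Fix
$\varepsilon\in(0,1)$, as small as we please. A \emph{speed} is a step function
$r:[\tmin,\tmax]\to[1-\varepsilon,1]$. Let $\Pi_r$ be the posterior obtained
when the intensities are $r(t)Q(s,s')$ and $\nu$, $L$ are unchanged. The usual
formula for the density of a trajectory gives
\begin{equation}\label{eq: Pir}
 \frac{\d\Pi_r}{\d\Pi}(X)=c_r\prod_{t\in J(X)}r(t)\,
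 \exp\Big\{\int(1-r(t))Q(X(t))\,\d t\Big\},
\end{equation}
with a constant $c_r>0$. The true speed is $r\equiv1$.

Write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\Pi)$. Let $K$ be a
Markov kernel which preserves $\Pi$, and let $X_0,X_1,\ldots$ be the stationary
chain. Its Dirichlet form and asymptotic variance are
\begin{align*}
 \Dir(f,K)&=\ip{f}{(I-K)f}=\tfrac12\Ex\big(f(X_1)-f(X_0)\big)^2,\\
 \sigma^2(f,K)&=\limsup_{m\to\infty}\frac1m\Var\sum_{i=1}^m f(X_i).
\end{align*}

\section{Uniformization and Rao and Teh's algorithm}\label{sec:rao}

Let $\lambda\geq\qmax$. Take a Poisson process $T$ of intensity $\lambda$,
called the grid, and at its points make the steps of a Markov chain started
from $\nu$, with transition matrix
\begin{equation*}
 P(s,s')=Q(s,s')/\lambda\quad(s\neq s'),\qquad P(s,s)=1-Q(s)/\lambda .
\end{equation*}
This chain is the skeleton, and the resulting trajectory is the MJP
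\citep{Jensen}. Points of $T$ where the state does not change are virtual
jumps. Given $T$ and $Y$, the skeleton can be drawn by forward filtering and
backward sampling (FFBS).

\begin{algorithm}[ht]
\caption{Rao and Teh's transition from $X$ to $X'$.}\label{alg: RT}
\begin{algorithmic}
 \STATE (V) Draw a Poisson process $V$ of intensity $\lambda-Q(X(t))$ and put
 $T=J(X)\cup V$.
 \STATE (S) Draw a skeleton from its conditional law given $T$ and $Y$.
 \RETURN the trajectory $X'$ determined by $T$ and this skeleton.
\end{algorithmic}
\end{algorithm}

Denote the kernel of Algorithm~\ref{alg: RT} by $A$. We need one fact about it
\citep[Propositions 2 and 3]{RT}: it is a two-stage Gibbs sampler. That is, if
$X\sim\Pi$, then $X$ and $X'$ are independent and identically distributed given
$T$. Hence
\begin{equation}\label{eq: A}
 \ip{f}{Ag}=\Ex\big[\Ex(f(X)|T)\,\Ex(g(X)|T)\big],
\end{equation}
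so $A$ is self-adjoint and positive semidefinite.

\section{Simulation-based samplers}\label{sec:sim}

A plug-and-play method calls a simulator of the hidden process and stays correct
whatever dynamics the simulator implements. We require much less. Our samplers
may know $\nu$, $Q$ and $L$ and may do any amount of computation. Only the
speed is hidden in the simulator.

A \emph{query} is a triple $(u,v,\alpha)$ with $\tmin\leq u<v\leq\tmax$ and
$\alpha>0$. The simulator draws a fresh Poisson process of intensity
$\alpha r(t)$ on $(u,v]$. It returns the first point $w$, which we call a
\emph{ring}, or reports that there is none, in which case we put $w=v$. For
example, a holding time in state $s$ is simulated by a query with
$\alpha=Q(s)$. The next state can then be drawn without knowing $r$.

\begin{definition}
A \emph{simulation-based sampler} is a measurable rule, not depending on $r$,
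which receives a trajectory $X$ and an independent random seed, makes queries
$(u_l,v_l,\alpha_l)$, $l=1,2,\ldots$, and returns a trajectory $X'$. Each
query, the decision to stop and the output may depend on $X$, the seed and all
earlier answers. For every speed $r$ and $X\sim\Pi_r$, it must stop almost
surely. The \emph{load} of a run is the function
\begin{equation*}
 H(t)=Q(X(t))+\sum_l\alpha_l\,\Ind(u_l<t\leq w_l).
\end{equation*}
The sampler has \emph{load at most $\lambda$} if almost surely
$H(t)\leq\lambda$ for almost every $t$. It is \emph{exact} if, for every speed
$r$, $X\sim\Pi_r$ implies $X'\sim\Pi_r$. Its \emph{kernel} is the conditional
law of $X'$ given $X$ at the true speed.
\end{definition}

Thus $H(t)$ is the total jump intensity at time $t$ of all copies of the
process, the input included. A sampler which simulates at most $N-1$ new copies
over each moment has load at most $N\qmax$. It may start, stop, clone and splice
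these copies adaptively, and need not proceed forward in time.

Algorithm~\ref{alg: RT} is a simulation-based sampler with $H=\lambda$. To
execute stage (V), query each interval on which $X$ stays in a state $s$ with
$\alpha=\lambda-Q(s)$, if this is positive, and restart the query after every
ring. Proposition~\ref{pr: structure} will show that this sampler is exact.

The other main example is particle Gibbs. Choose resampling times
$\tmin=t_0<\cdots<t_n=\tmax$, let $\xi_j$ be the restriction of $X$ to
$[t_{j-1},t_j]$, and choose bounded functions $G_j\geq0$ with
$L(Y|X)=\prod_{j}G_j(\xi_j)$. This allows for look-ahead weights. The case
$n=1$ is iterated importance resampling. In Algorithm~\ref{alg: PG} we write
$G_j^i=G_j(\xi_j^i)$. The backward sampling option is due to \citet{Whiteley}.

\begin{algorithm}[ht]
\caption{Particle Gibbs transition from $X$ to $X'$, with $N$ particles.}
\label{alg: PG}
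\begin{algorithmic}
 \STATE (P1) Draw $b_1,\ldots,b_n$ independently and uniformly from
 $\{1,\ldots,N\}$. Put $\xi_j^{b_j}=\xi_j$ and, for $j>1$,
 $a_j^{b_j}=b_{j-1}$.
 \STATE (P2) For $i\neq b_1$ simulate $\xi_1^i$ from the prior. Then, for
 $j=2,\ldots,n$ and $i\ne b_j$, choose a parent $a_j^i=l$ with probability
 proportional to $G_{j-1}^l$, and simulate $\xi_j^i$ from the final state of
 $\xi_{j-1}^l$.
 \STATE (P3) Choose $b_n'=l$ with probability proportional to $G_n^l$. For
 $j=n,\ldots,2$ put $b_{j-1}'=a_j^{b_j'}$. With backward sampling, choose
 instead $b_{j-1}'=l$ with probability proportional to
 $G_{j-1}^l\Ind\big(\xi_{j-1}^l(t_{j-1})=\xi_j^{b_j'}(t_{j-1})\big)$.
 \RETURN the concatenation $X'$ of $\xi_1^{b_1'},\ldots,\xi_n^{b_n'}$.
\end{algorithmic}
\end{algorithm}

Both versions have load at most $N\qmax$, and both are exact by
Lemma~\ref{lem: pool} below. In contrast, methods whose validity rests on
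evaluating $e^{tQ}$ or the density of the holding times \citep{FS,BWK} need to
know the speed. Our results do not apply to them.

\section{Main result}\label{sec:main}

Throughout, $A$ is Rao and Teh's kernel with rate $\lambda\geq\qmax$.

\begin{theorem}\label{th: main}
Let $K$ be the kernel of an exact simulation-based sampler with load at most
$\lambda$. It need not be reversible. For every $f\in L^2(\Pi)$,
\begin{equation}\label{eq: main}
 \Dir(f,K)\leq2\,\Dir(f,A),\qquad
 \sigma^2(f,A)\leq2\,\sigma^2(f,K)+\Var_\Pi f .
\end{equation}
The kernel $A$ itself belongs to this class.
\end{theorem}

For particle Gibbs the factor of two is not needed.

\begin{theorem}\label{th: pg}
Let $K$ be the kernel of Algorithm~\ref{alg: PG}, with any resampling times and
weights, with or without backward sampling. If $\lambda\geq N\qmax$, then for
every $f\in L^2(\Pi)$,
\begin{equation}\label{eq: pg}
 \Dir(f,K)\leq\Dir(f,A),\qquad \sigma^2(f,A)\leq\sigma^2(f,K).
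\end{equation}
\end{theorem}

\begin{remark}
The constants are sharp. Let $\S=\{-1,1\}$, let both intensities equal $q$, let
$\nu$ be uniform and $L\equiv1$. Given $T$, every grid point is a true jump with
probability $q/\lambda$. So $f=|J(X)|-q\tau$ satisfies $Af=(q/\lambda)f$, and
\begin{equation*}
 \Dir(f,A)=\Big(1-\frac q\lambda\Big)\Var_\Pi f,\qquad
 \sigma^2(f,A)=\frac{\lambda+q}{\lambda-q}\Var_\Pi f .
\end{equation*}
Particle Gibbs with $n=1$ has $Kf=f/N$. Thus both inequalities in
\eqref{eq: pg} are equalities for $\lambda=Nq$ and fail for every smaller
$\lambda$. The sampler which returns a fresh trajectory from the prior has load
$2q$, and for $\lambda=2q$ it gives equality in both parts of \eqref{eq: main}.
For arbitrary $\lambda$, equality is attained by $X'=-X$ and $f=X(\tmin)$,
since then $Kf=-f$ and $Af=0$.
\end{remark}

\begin{remark}
Exactness at the true speed alone would not suffice. Let $\S=\{0,1,2\}$, let
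$Q(1,2)=q$ be the only nonzero intensity, and let $\nu(0)=\nu(1)=1/2$. Take one
observation at $\tmax$, with likelihoods $e^{-q\tau}$, $1$, $0$ in the three
states. Then $\Pi$ is uniform on the constant trajectories $0$ and $1$. Let
$f=\pm1$ distinguish them. A coin toss preserves $\Pi$, makes no queries and has
$\Dir(f,K)=1$. On the other hand, if $p_i$ and $p_i'$ are the Poisson
probabilities with means $\lambda\tau$ and $(\lambda-q)\tau$, then \eqref{eq: A}
gives
\begin{equation*}
 \Dir(f,A)=\sum_i\frac{2p_ip_i'}{p_i+p_i'}\leq\sum_i\sqrt{p_ip_i'}
 =e^{-\tau(\sqrt\lambda-\sqrt{\lambda-q})^2/2}\leq e^{-\tau q^2/(8\lambda)}.
\end{equation*}
By Theorem~\ref{th: main}, every exact simulation-based sampler with load at
most $\lambda$ shares this exponential slowdown.
\end{remark}

\begin{remark}
The theorems compare iterations at equal load, not at equal computing time. FFBS
spends up to order $|\S|^2$ operations on a grid point, so particle methods can
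still be preferable on large state spaces. There $A$ serves as a bound on what
they can achieve. The proofs apply unchanged to a countable $\S$ with bounded
intensities and a bounded likelihood.
\end{remark}

Three lemmas precede the proofs. The first is the standard uniqueness property
of generating functionals. The space of finite subsets of $[\tmin,\tmax]$
carries the $\sigma$-field generated by the numbers of points in intervals.

\begin{lemma}\label{lem: complete}
Let $\mu$ be a finite signed measure on this space. If
$\int\prod_{t\in T}r(t)\,\mu(\d T)=0$ for every speed $r$, then $\mu=0$.
\end{lemma}

\begin{proof}
Partition $[\tmin,\tmax]$ into intervals $I_1,\ldots,I_p$ and let $r=z_i$ on
$I_i$. The integral equals
\begin{equation*}
 \sum_{n_1,\ldots,n_p\geq0}
 \mu\big(|T\cap I_1|=n_1,\ldots,|T\cap I_p|=n_p\big)\,z_1^{n_1}\cdots z_p^{n_p}.
\end{equation*}
This power series converges absolutely on the unit polydisc and vanishes on
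$(1-\varepsilon,1)^p$, so all its coefficients are zero. Hence $\mu$ vanishes on
every event determined by the counts in some partition. Such events form an
algebra which generates the $\sigma$-field.
\end{proof}

\begin{lemma}\label{lem: sector}
Let $X\sim\Pi$, and let $(X,T)$ and $(X',T)$ have the same law. Let $K$ be the
conditional law of $X'$ given $X$, and let $A$ be given by \eqref{eq: A}. For
all $g,h\in L^2(\Pi)$ and $z\in[0,1]$,
\begin{equation}\label{eq: sector}
 \ip{g}{(I-zK)h}^2\leq2\,\ip{g}{(I-zA)g}\,\ip{h}{(I-zK)h}.
\end{equation}
In particular,
\begin{equation}\label{eq: forms}
 \ip{g}{(I-zK)g}\leq2\,\ip{g}{(I-zA)g}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar g=\Ex(g(X)|T)$ and $\tilde g=g(X)-\bar g$, and define $\bar h$,
$\tilde h$ likewise. Put also $\tilde h'=h(X')-\bar h$. By assumption,
$\Ex(\tilde h'|T)=0$ and $\Ex(\tilde h')^2=\Ex\tilde h^2$. With
$D=\tilde h-z\tilde h'$ we therefore have
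\begin{equation}\label{eq: split}
 \ip{g}{(I-zK)h}=\Ex\big[g(X)\big(h(X)-zh(X')\big)\big]
 =(1-z)\Ex(\bar g\bar h)+\Ex(\tilde gD).
\end{equation}
By the Cauchy--Schwarz inequality, the square of this is at most
\begin{equation*}
 \big[(1-z)\Ex\bar g^2+\Ex\tilde g^2\big]\,
 \big[(1-z)\Ex\bar h^2+\Ex D^2\big].
\end{equation*}
The first bracket equals $\ip{g}{(I-zA)g}$. Next,
\begin{equation*}
 \Ex D^2=(1+z^2)\Ex\tilde h^2-2z\Ex(\tilde h\tilde h')\leq2\,\Ex(\tilde hD).
\end{equation*}
So, by \eqref{eq: split} with $g=h$, the second bracket is at most
$2\ip{h}{(I-zK)h}$. This proves \eqref{eq: sector}, and the choice $h=g$ gives
\eqref{eq: forms}.
\end{proof}

The third lemma is the known Gibbs representation of Algorithm~\ref{alg: PG},
see \citet{ADH} and \citet[Sections 2.3 and 4]{CS}. We include the calculation
because our weights may vanish. Let $\Xi=(\xi_j^i)$ and $a=(a_j^i)$. Define the
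\emph{pool} to be $W=(\Xi,a)$ without backward sampling and $W=\Xi$ with it.

\begin{lemma}\label{lem: pool}
Run Algorithm~\ref{alg: PG} at a speed $r$ with $X\sim\Pi_r$. Then $X$ and $X'$
are independent and identically distributed given $W$.
\end{lemma}

\begin{proof}
At speed $r$, let $M_1$ be the prior law of the first segment, $M_j(\xi,\cdot)$
the law of the $j$th segment started from the final state of $\xi$, and $Z_r$
the prior expectation of $L$. Put $\bar G_j=\sum_iG_j^i$. On the set where all
$\bar G_j$ are positive, which contains almost every run, define
\begin{equation*}
 \psi(\d\Xi,a)=\prod_{i=1}^NM_1(\d\xi_1^i)\prod_{j=2}^n\prod_{i=1}^N
 \frac{G_{j-1}^{a_j^i}}{\bar G_{j-1}}\,M_j\big(\xi_{j-1}^{a_j^i},\d\xi_j^i\big).
\end{equation*}
The law of $(\Xi,a,b)$ is the product of $N^{-n}\Pi_r(\d X)$ and the factors of
$\psi$ with $i\neq b_j$. Inserting the remaining factors, we can write it as
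\begin{equation}\label{eq: extended}
 \Big[\frac1{Z_r}\prod_{j=1}^n\frac{\bar G_j}{N}\Big]\,\psi(\d\Xi,a)\,
 \frac{G_n^{b_n}}{\bar G_n}\prod_{j=2}^n\Ind\big(a_j^{b_j}=b_{j-1}\big).
\end{equation}
So, given $(\Xi,a)$, the index $b_n$ has probabilities proportional to
$G_n^{b_n}$, and the other indices are its ancestors. This is the law of $b'$
without backward sampling.

The measure $M_j(\xi,\cdot)$ depends only on the final state of $\xi$ and is
carried by segments starting in that state. Hence, under \eqref{eq: extended}
and given $\Xi$ alone, $b_n$ and the parents are independent, and $a_j^i=l$ has
probability proportional to
$G_{j-1}^l\Ind(\xi_{j-1}^l(t_{j-1})=\xi_j^i(t_{j-1}))$. The law of $b$ given
$\Xi$ is therefore that of $b'$ with backward sampling. In both cases $b'$ is
drawn using only $W$ and fresh randomness.
\end{proof}

We now attach a grid to an arbitrary simulation-based sampler with load at most
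$\lambda$. Run it at speed $r$ with $X\sim\Pi_r$, and let $R$ be the set of its
rings. After it has stopped, draw a Poisson process $F$ of intensity
$(\lambda-H(t))r(t)$, which fills the unused capacity. Put
\begin{equation}\label{eq: grid}
 V=R\cup F,\qquad T=J(X)\cup V .
\end{equation}
Almost surely no two of these points coincide, because each new point has a
continuous conditional law. Let $\Pr_r$ be the joint law of the input, the seed,
the answers and $F$. We omit the subscript at the true speed.

\begin{proposition}\label{pr: grid}
For every speed $r$,
\begin{equation}\label{eq: density}
 \frac{\d\Pr_r}{\d\Pr}=C_r\prod_{t\in T}r(t),\qquad
 C_r=c_r\exp\Big\{\lambda\int(1-r(t))\,\d t\Big\}.
\end{equation}
Under $\Pr$, the pair $(X,T)$ has the same law as in Algorithm~\ref{alg: RT}
with $X\sim\Pi$.
\end{proposition}

\begin{proof}
The law of the answer to a query $(u,v,\alpha)$ at speed $r$ has, with respect
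to its law at the true speed, the density
\begin{equation*}
 r(w)^{\Ind(\text{ring})}\exp\Big\{\alpha\int_u^w(1-r(t))\,\d t\Big\}.
\end{equation*}
The law of the seed and the rules for choosing queries and for stopping do not
involve $r$. So, given $X$, on the event that exactly $l$ queries are made, the
density of the run is the product of $l$ such factors. These events exhaust the
probability at both speeds. Thus the density of the run given $X$ is
\begin{equation*}
 \prod_{t\in R}r(t)\,
 \exp\Big\{\int(1-r(t))\big(H(t)-Q(X(t))\big)\,\d t\Big\}.
\end{equation*}
Given the run, the density of $F$ is
\begin{equation*}
 \prod_{t\in F}r(t)\,\exp\Big\{\int(1-r(t))\big(\lambda-H(t)\big)\,\d t\Big\}.
\end{equation*}
In the product the load cancels, and we are left with
\begin{equation}\label{eq: conditional}
 \prod_{t\in V}r(t)\,
 \exp\Big\{\int(1-r(t))\big(\lambda-Q(X(t))\big)\,\d t\Big\}.
\end{equation}
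Multiplication by \eqref{eq: Pir} gives \eqref{eq: density}.

Being a conditional density, \eqref{eq: conditional} has conditional expectation
one given $X$. So for every measurable set $B$ of trajectories,
\begin{equation*}
 \Ex\Big[\Ind(X\in B)\prod_{t\in V}r(t)\Big]
 =\Ex\Big[\Ind(X\in B)\,e^{-\int(1-r(t))(\lambda-Q(X(t)))\,\d t}\Big].
\end{equation*}
The same identity holds for the Poisson process $V^*$ drawn in stage (V) of
Algorithm~\ref{alg: RT}. Apply Lemma~\ref{lem: complete} to
$\mu=\Pr(X\in B,V\in\cdot)-\Pr(X\in B,V^*\in\cdot)$. It shows that $(X,V)$ and
$(X,V^*)$ have the same law.
\end{proof}

Formula \eqref{eq: density} says that the grid is sufficient for the speed, and
Lemma~\ref{lem: complete} says that it is complete. Together they determine the
form of all exact samplers.

\begin{proposition}\label{pr: structure}
A simulation-based sampler with load at most $\lambda$ is exact if and only if
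$(X,T)$ and $(X',T)$ have the same law under $\Pr$. Consequently, up to
$\Pi$-null sets, the kernels of exact samplers with load at most $\lambda$ are
precisely those obtained from Algorithm~\ref{alg: RT} on replacing stage (S) by
a Markov update which preserves the law of the skeleton given $T$ and $Y$.
\end{proposition}

\begin{proof}
For a measurable set $B$ of trajectories, put
\begin{equation*}
 \mu_B=\Pr(X'\in B,T\in\cdot)-\Pr(X\in B,T\in\cdot).
\end{equation*}
The output is a function of the input, the seed and the answers, and this
function does not involve $r$. Hence \eqref{eq: density} yields
\begin{equation*}
 \Pr_r(X'\in B)-\Pi_r(B)=C_r\int\prod_{t\in T}r(t)\,\mu_B(\d T).
\end{equation*}
Exactness means that the left side is zero for all $B$ and $r$. By
Lemma~\ref{lem: complete}, this holds if and only if $\mu_B=0$ for all $B$,
which is the first assertion.

By Proposition~\ref{pr: grid}, the kernel of a sampler is reproduced by
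executing stage (V) and then drawing $X'$ from its conditional law given
$(X,T)$. For an exact sampler the second step preserves the law of $X$ given
$T$, that is, the posterior law of the skeleton. Conversely, stage (V) followed
by any such update is a simulation-based sampler with $H=\lambda$ and
$F=\emptyset$. It is exact by the first assertion.
\end{proof}

\begin{remark}
In particular $J(X')\subseteq T$. Since $F$ is drawn after $X'$, it almost
surely misses $J(X')$. So an exact sampler with bounded load can never shift a
jump or invent one. Every jump time of its output is an old jump time or a ring.
\end{remark}

\begin{proofmain}
Proposition~\ref{pr: structure} shows that $A$ belongs to the class. By
Propositions~\ref{pr: grid} and~\ref{pr: structure}, Lemma~\ref{lem: sector}
applies to $K$, and the operator $A$ in it is Rao and Teh's kernel. The first
inequality is \eqref{eq: forms} with $z=1$.

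For the second we may assume that $f$ is centred. Let $0<z<1$. In
\eqref{eq: sector} take $g=(I-zA)^{-1}f$ and $h=(I-zK)^{-1}f$. We obtain
$\ip gf^2\leq2\ip gf\ip hf$. Both inner products are nonnegative, so
\begin{equation}\label{eq: resolvent}
 \ip f{(I-zA)^{-1}f}\leq2\,\ip f{(I-zK)^{-1}f}.
\end{equation}
Put $\sigma_z^2(f,K)=2\ip f{(I-zK)^{-1}f}-\ip ff$. Comparing the coefficients
of the covariances $\ip f{K^jf}$, we find that
\begin{equation*}
 \sigma_z^2(f,K)=\sum_{m\geq1}(1-z)^2mz^{m-1}\cdot
 \frac1m\Var\sum_{i=1}^mf(X_i).
\end{equation*}
The weights $(1-z)^2mz^{m-1}$ sum to one and each tends to zero as $z\uparrow1$.
This gives the first of the relations
\begin{equation}\label{eq: abel}
 \limsup_{z\uparrow1}\sigma_z^2(f,K)\leq\sigma^2(f,K),\qquad
 \lim_{z\uparrow1}\sigma_z^2(f,A)=\sigma^2(f,A).
\end{equation}
The second holds by monotone convergence, because $\ip f{A^jf}\geq0$ and both
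sides equal $\ip ff+2\sum_{j\geq1}\ip f{A^jf}$. Inequality \eqref{eq: resolvent}
reads $\sigma_z^2(f,A)\leq2\sigma_z^2(f,K)+\ip ff$, and it remains to let
$z\uparrow1$.
\end{proofmain}

\begin{proofpg}
The load of Algorithm~\ref{alg: PG} is
$H(t)=\sum_iQ(\xi_j^i(t))\leq N\qmax\leq\lambda$ for almost every
$t\in(t_{j-1},t_j)$. Construct $T$ by \eqref{eq: grid}. By
Proposition~\ref{pr: grid}, formula \eqref{eq: A} holds with this grid.

The set $J(X)\cup R$ consists of the jump times of all the segments $\xi_j^i$.
Both this set and $H$ are thus functions of the pool $W$, and they do not
depend on which segments came from the input. It follows that $T$ and $X$ are
independent given $W$, and so $\Ex(f(X)|T)=\Ex[\Ex(f(X)|W)|T]$. By Jensen's
inequality and Lemma~\ref{lem: pool},
\begin{equation*}
 \ip f{Af}=\Ex\big[\Ex(f(X)|T)^2\big]\leq\Ex\big[\Ex(f(X)|W)^2\big]=\ip f{Kf}.
\end{equation*}
This is the first inequality. Lemma~\ref{lem: pool} also shows that $K$ is
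self-adjoint. Hence $I-zA\geq I-zK\geq(1-z)I$ in the operator order, and
therefore $(I-zA)^{-1}\leq(I-zK)^{-1}$ for $0<z<1$. The second inequality now
follows from \eqref{eq: abel}.
\end{proofpg}

\section{Samplers with memory or unbounded load}\label{sec:ext}

Pseudo-marginal methods carry an estimate of the likelihood from one iteration
to the next, so their trajectories alone do not form a Markov chain. The bound
still holds if the extended chain is reversible.

\begin{corollary}\label{cor: memory}
Let $(X_m,U_m)$ be a stationary reversible Markov chain with kernel $\bar K$ and
$X_m\sim\Pi$. Suppose that the conditional law $K$ of $X_1$ given $X_0$ is the
kernel of an exact simulation-based sampler with load at most $\lambda$. Then
for every $f\in L^2(\Pi)$,
\begin{equation*}
 \sigma^2(f,A)\leq2\,\sigma^2(f,\bar K)+\Var_\Pi f .
\end{equation*}
This applies to the particle independent Metropolis--Hastings sampler of
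\citet{ADH}, with $N$ particles drawn from the prior dynamics, whenever
$\lambda\geq2N\qmax$.
\end{corollary}

\begin{proof}
Let $f$ be centred and $g=(I-zA)^{-1}f$, and regard both as functions on the
extended space. The operator $I-z\bar K$ is self-adjoint and positive definite,
so
\begin{equation*}
 \ip fg^2\leq\ip f{(I-z\bar K)^{-1}f}\,\ip g{(I-z\bar K)g}.
\end{equation*}
Since $g$ depends only on the trajectory, the last factor equals
$\ip g{(I-zK)g}$. By \eqref{eq: forms} it is at most $2\ip fg$. This gives
\eqref{eq: resolvent} with $\bar K$ in place of $K$, and we conclude by
\eqref{eq: abel} as before.

The particle independent sampler is the Metropolis--Hastings chain with target
\eqref{eq: extended} and with an unconditioned particle filter as the proposal.
Its acceptance ratio is the ratio of the new and old values of
$\prod_j\bar G_j$, at every speed. Its step from $X_0$ to $X_1$ in stationarity
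can be executed by (P1) and (P2), followed by one proposal and the acceptance
test. This is an exact simulation-based sampler with at most $2N-1$ new copies
of the process at each moment.
\end{proof}

Finally, some samplers have no deterministic bound on the load. An example is
rejection sampling from the prior, repeated until a trajectory is accepted. Its
input and output are exchangeable given the rejected trajectories, so $(X,H)$
and $(X',H)$ have the same law. By Lemma~\ref{lem: pool}, particle Gibbs has
this symmetry too. For such samplers, any gain beyond the factor of two must
come from runs whose load exceeds $\lambda$.

\begin{corollary}\label{cor: unbounded}
Consider a simulation-based sampler such that, for every speed $r$ and
$X\sim\Pi_r$, the pairs $(X,H)$ and $(X',H)$ have the same law. For
$\lambda\geq\qmax$ let $\Omega_\lambda$ be the event that $H\leq\lambda$ almost
everywhere. Then for every $f\in L^2(\Pi)$,
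\begin{equation*}
 \tfrac12\Ex\Big[\big(f(X')-f(X)\big)^2\,\Ind(\Omega_\lambda)\Big]
 \leq2\,\Dir(f,A).
\end{equation*}
\end{corollary}

\begin{proof}
We truncate the sampler. Before a query $(u,v,\alpha)$, the load accumulated so
far is a step function $H_0\leq\lambda$. Let $v'$ be the largest point of
$[u,v]$ such that $H_0+\alpha\leq\lambda$ almost everywhere on $(u,v']$. Make
the query $(u,v',\alpha)$ instead, or no query if $v'=u$. If there is a ring, or
if $v'=v$, pass the answer to the sampler. Otherwise stop and return $X$.

Couple the two samplers by using the same Poisson processes for the answers. An
early stop then occurs exactly when the original run leaves $\Omega_\lambda$.
The truncated sampler therefore has load at most $\lambda$, and it returns $X'$
on $\Omega_\lambda$ and $X$ elsewhere. It is exact, because
$\Pr_r(X'\in B,\Omega_\lambda)=\Pr_r(X\in B,\Omega_\lambda)$ for all $B$ and
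$r$. Its Dirichlet form is the left side of the asserted inequality, so
Theorem~\ref{th: main} completes the proof.
\end{proof}

\end{document}
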